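# Near-Minimax Boundary Estimation on Every Bounded-Degree Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study adaptive sampling for recovering a cut in a known graph from noiseless vertex labels, given a labeled vertex in every region. Let $\mathrm{OPT}(k)$ be the minimax expected number of samples for cuts with at most $k$ edges on the given graph, with no limit on computation. We present a randomized polynomial-time algorithm that is not told $k$ and always recovers the cut. For any chosen slack $0<\eta\le1$, it takes $O\big((k+\mathrm{OPT}((1+\eta)k))/\eta\big)$ samples in expectation on every connected graph. For bounded degree and fixed $\eta$, this is $O\big(1+\mathrm{OPT}((1+\eta)k)\big)$. The algorithm samples an edge of a randomly perturbed minimum cut, together with a vertex that random edge failures are likely to cut off. We also determine which graphs allow a constant number of samples per cut edge, as the square grid does. For cuts with two connected sides, one plus the best achievable ratio is $\Theta(\log(1/q))$, where $q\le1/2$ is the largest edge failure rate at which every two vertices stay connected with probability at least $1/2$. Our algorithm attains this order on every connected graph, while $S^2$ can lose a logarithmic factor even on planar graphs. The guarantees concern samples and computation, not distance traveled.**

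***Index Terms*—Active learning, adaptive sampling, level set estimation, minimum cuts, percolation.**

## I. Introduction

Locating the edge of a wildfire or a pollutant plume from point measurements is a basic task in environmental monitoring. Once the candidate measurement sites are joined into a graph, the task is to find the *cut edges*, whose endpoints lie on opposite sides of the boundary. Obstacles and irregular partitions can make this graph very different from a grid. We would therefore like a sampling rule that is efficient on whichever graph it is given.

Stalley, Wang, Dasarathy, and Lipor [1] treat the square grid when both sides of the cut are connected. Starting from one cut edge, their Cut Pursuit (CuP) algorithm finds each further cut edge with at most two samples, because the next one lies on the same cell. They leave other graph structures, including non-regular partitions, to future work.

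On a general graph with $n$ vertices, the next cut edge can be far away. The available methods bisect a path between opposite labels [2], [3], which can cost about $\log n$ samples per cut edge. Some graphs make this cost unavoidable, while on others it is wasted. Two questions follow. What property of a graph determines the cost of its boundaries? Can one efficient algorithm match that cost on every graph?

In this work, we answer both questions for noiseless labels, given a labeled vertex in each region. On every bounded-degree graph, our polynomial-time algorithm is within a constant factor of the minimax sample complexity of that graph, up to an arbitrarily small fixed slack in the cut size (Theorem 2). For the worst-case number of samples per cut edge, it is optimal up to universal multiplicative and additive constants, with no slack and no degree bound. That number is governed by how well the graph tolerates random edge failures (Theorem 3). In particular, cut edges need not lie near one another for a linear number of samples to suffice.

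## II. Problem Formulation & Related Work

Let $G=(V,E)$ be a known connected simple graph with $n\ge2$ vertices, and let $g:V\to\{0,1\}$ be unknown. A sample at $v$ returns $g(v)$. For $A\subseteq V$, let $\delta(A)$ be the set of edges with exactly one endpoint in $A$. The level set is $B=g^{-1}(1)$ and the cut set is $C=\delta(B)$. Logarithms are in base two.

A *partial labeling* is a pair of disjoint nonempty vertex sets $(S_1,S_0)$. We write $S$ for both the pair and its union. A set $A$ is *compatible* with $S$ if $S_1\subseteq A\subseteq V\setminus S_0$. It is *$S$-anchored* if, in addition, every component of $G-\delta(A)$ meets $S$. Since $G$ is connected, a compatible set is determined by its cut. The algorithm starts with a partial labeling $X$ that agrees with $g$, whose vertices we call *seeds*.

Let $\mathrm{OPT}(k)$ be the least worst-case expected number of samples needed to recover $B$ without error. The worst case is over all $X$ and all $X$-anchored $B$ with $|C|\le k$. Algorithms in this definition may be randomized, may be tailored to $G$ and $k$, and may use unlimited computation. We also define

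$$
h(k)=\log\max_X\ \#\{A:\ A\text{ is }X\text{-anchored and }|\delta(A)|\le k\}.
$$

Both quantities are set to zero when there is no such set.

A *bond* is a nonempty cut whose two sides are connected. We use Menger's theorem and the following standard facts.

- In a connected graph, an inclusion-minimal edge set separating two vertices is a bond, and every cut is a disjoint union of bonds [17].
- For positive edge weights, the compatible sets of minimum cut weight are closed under union and intersection. The smallest and largest can be found by one maximum flow computation.

In *$q$-percolation*, each edge is independently *closed* with probability $q$ and *open* otherwise. Harris's inequality [16] states that $\mathbb P(\bigcap_i\mathcal E_i)\ge\prod_i\mathbb P(\mathcal E_i)$ for events $\mathcal E_i$ that are preserved by opening edges.

### A. Related Work

The closest algorithms are CuP [1], the shortest-shortest path algorithm $S^2$ [2] with its weighted extension [4], and that of Afshani et al. [3]. The bound for $S^2$ improves on repeated bisection when cut edges are clustered. The bounds in [3] are tight in the worst case over graphs, and reach the information-theoretic bound asymptotically on trees. Methods that select all samples in advance [5], [6] address a different objective, the number of errors on unsampled vertices.

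Without a limit on computation, majority voting over the surviving hypotheses is a classical route to near-optimal learning [7], [8]. The upper bound in Theorem 1 is an instance of this argument, and it votes over exponentially many cuts. Efficient predictors have mistake bounds proportional to the cut size times the resistance diameter [9], a factor that is already logarithmic on the square grid. To our knowledge, no earlier polynomial-time algorithm has the graph-by-graph guarantee of Theorem 2.

Randomly perturbed minimum cuts were used for semi-supervised learning in [10]. The expected value of a perturbed optimum appears in online optimization [11] and as a surrogate for a log-partition function [12]. We use it as a potential. The threshold argument in Lemma 2 is that of the isolation lemma [13].

Babson and Benjamini [14] studied the link between cut counts and percolation. Easo, Severo, and Tassion [15] proved, for infinite graphs, that a uniform exponential bound on the number of minimal cutsets is equivalent to uniform percolation at some parameter below one. The equivalence of counting and percolation in Theorem 3 is a finite form of their theorem. Lemma 3 adapts their chaining argument. Its new feature is that the hypothesis concerns only cuts of limited size.

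## III. Algorithm Description & Analysis

We call our algorithm *Perturbed Cut Pursuit* (PCuP). It has an integer parameter $r\ge1$, and slack $\eta$ corresponds to $r=\lceil1/\eta\rceil$.

Its state is the partial labeling $S$ formed by the seeds and all samples so far. Let $F\subseteq C$ be the set of edges between $S_1$ and $S_0$. For compatible $A$, put

$$
d(A)=\delta(A)\setminus F,\qquad \lambda=\min_{A\text{ compatible}}|d(A)|.
$$

Thus $\lambda$ is the maximum number of edge-disjoint paths from $S_1$ to $S_0$ in $G-F$. Since $B$ is compatible,

$$
|F|+\lambda\le|C|. \tag{1}
$$

While $\lambda\ge1$, each round makes two choices.

*The pursuit edge.* Given an integer *level* $L\ge1$, draw independent integer weights $w_e\in[rL,(r+1)L]$ with

$$
\mathbb P\big(w_e\le(r+1)L-j\big)=(63/64)^j,\qquad j=0,\dots,L. \tag{2}
$$

A *minimizer* is a compatible set that minimizes $w(\delta(A))$. Let $A^-$ and $A^+$ be the smallest and largest minimizers. PCuP samples both ends of a uniformly random edge of $d(A^-)$. It uses the lowest level at which ties are rare, as measured by

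$$
\tau(L)=\frac1\lambda\,\mathbb E\,\big|\delta(A^-)\,\triangle\,\delta(A^+)\big|.
$$

Every minimizer is $S$-anchored, since relabeling a component that misses $S$ would lower the weight. Comparison with a set that attains $\lambda$ shows that every minimizer satisfies

$$
|d(A)|\le m_S:=\lfloor(1+1/r)\lambda\rfloor\le2\lambda. \tag{3}
$$

*The landmark.* Say that $v\notin S$ is *$M$-detached from $S$* if some set of at most $M$ closed edges separates $v$ from $S$ in $G$. Let $p(v,b)$ be the probability that $v$ is $6\lambda$-detached from $S$ in $2^{-b}$-percolation. PCuP samples a vertex for which this probability is substantial at the lowest possible failure rate.

The procedure is given in Algorithm 1. There $L_{\max}$ is the least power of two that is at least $2880(1+\log(|E|+1))$.

**Algorithm 1:** Perturbed Cut Pursuit (PCuP).

Input: graph $G$, seeds $X$, integer $r\ge1$. Initialize $S=X$.

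While $\lambda\ge1$:

1. Estimate $p(v,b)$ for all $v\notin S$ and $b=1,\dots,\lceil\log|E|\rceil+1$. Estimate $\tau(L)$ for $L=1,2,4,\dots,L_{\max}$.
2. Among pairs with $\hat p(v,b)\ge3/8$, choose one with the largest $b$. Its vertex is the landmark. If there is no such pair, the round has no landmark.
3. Choose the least $L$ with $\hat\tau(L)\le3/16$, or $L_{\max}$ if there is none.
4. Draw fresh weights at level $L$, and choose $e$ uniformly from $d(A^-)$.
5. Sample the landmark and both ends of $e$. Update $S$, $F$, and $\lambda$.

Output: the vertices connected to $S_1$ in $G-F$.

Each round takes at most three samples. At least one is new, because $e\in\delta(A^-)\setminus F$. Hence there are at most $n$ rounds.

Step 1 uses simulation and takes no samples of $g$. One trial of either kind is a maximum flow computation. To test detachment, give closed edges capacity $1$ and open edges capacity $6\lambda+1$. Call a round *sound* if all its estimates are within $1/16$ of the true values. The averaged variables lie in $[0,4]$. By Hoeffding's inequality, $O(\log n)$ trials per estimate make a round sound with probability at least $1-1/n$, whatever the past. The total running time is polynomial in $n$ and $\log r$.

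### A. Theoretical Results

We first relate the sample complexity to $h$, then show that PCuP nearly attains it, and finally express the cost per cut edge in terms of percolation.

**Assumption 1:** Every component of $G-C$ contains a seed. Equivalently, $B$ is $X$-anchored.

With two seeds, this is the two-component assumption of [1]. Further seeds may come from prior knowledge or from an initial random sample, as suggested in [1], [2].

**Theorem 1:** For every integer $k\ge1$,

$$
h(k)\le\mathrm{OPT}(k)\le2\big(k+h(k)\big).
$$

If $G$ has maximum degree $\Delta$ and $k\le|E|$, then $h(k)\ge\lfloor k/(5\Delta^2)\rfloor$.

*Proof:* Fix seeds that attain $h(k)$, and fix the random choices of an error-free algorithm. Its answer sequences on the $2^{h(k)}$ possible level sets form a prefix-free binary code. Their average length is therefore at least $h(k)$. Averaging over the random choices gives the lower bound.

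For the upper bound, maintain the $X$-anchored sets with at most $k$ cut edges that agree with the samples. Label each vertex by their majority vote. If $\lambda\ge1$, some edge outside $F$ has different majority labels at its ends. Sample both ends. Either $F$ gains an edge, or at least half of the candidates are eliminated. So $\lambda=0$ after at most $k+h(k)$ steps. At that point, every vertex is connected in $G-F$ to a seed of its own label and to none of the opposite label, which determines $B$.

For the last claim, we may assume $n\ge3$. Take a maximal family of $t$ vertex-disjoint three-vertex paths $a_iv_ic_i$. The uncovered vertices form components of size at most two, each adjacent to a covered vertex. Hence $n\le3t+6\Delta t\le9\Delta t$. Since $k\le\Delta n/2$, we get $t\ge k/(5\Delta^2)$.

Keep $t'=\lfloor k/(5\Delta^2)\rfloor$ of the paths, where we may assume $t'\ge1$. Make their $a_i$ seeds of label $1$, leave their $v_i$ unlabeled, and make all other vertices seeds of label $0$. Each of the $2^{t'}$ completions is anchored and has at most $2\Delta t'\le k$ cut edges. ∎

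Our main result obtains essentially this bound in polynomial time.

**Theorem 2:** There is a universal constant $c$ such that, for every connected graph $G$, labeling $g$, seeds $X$, and integer $r\ge1$, the expected number of samples taken by PCuP is at most

$$
c\,r\,\big(k+h(k+k/r)\big),\qquad k=|C|.
$$

The output always agrees with $g$ on every component of $G-C$ that contains a seed. In particular, it equals $B$ under Assumption 1.

By Theorem 1, the bound is at most $cr\big(k+\mathrm{OPT}(k+k/r)\big)$ on every graph. On a graph of maximum degree $\Delta$, it is

$$
O\Big(r\Delta^2\big(1+\mathrm{OPT}(k+k/r)\big)\Big).
$$

The proof uses four lemmas, which follow it. Pursuit makes progress when ties are rare (Lemma 1), and ties are rare at a low level when there are few candidate cuts (Lemma 2). There are few candidates unless some vertex is easily detached (Lemma 3). Such a vertex becomes a landmark, and there cannot be many of these (Lemma 4). We write $N_S(m)$ for the number of $S$-anchored sets $A$ with $|d(A)|\le m$.

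*Proof:* At termination, no component of $G-F$ meets both $S_1$ and $S_0$. Since $F\subseteq C$, each component of $G-C$ lies within a component of $G-F$. This proves correctness.

Put $h'=h(k+k/r)$ and $b_*=\lfloor48+4h(k)/k\rfloor+1$. We count three kinds of rounds.

*Unsound rounds.* Their expected number is at most one.

*Sound rounds with $6\lambda\le k$ and a landmark chosen at some $b\ge b_*$.* Detachment becomes more likely as the failure rate or the size limit increases. Such a landmark is therefore $k$-detached from the current $S$ with probability at least $1/4$ in $2^{-b_*}$-percolation. The current $S$ contains the seeds and all earlier landmarks. By Lemma 4, every run has fewer than $8k$ of these rounds.

*All other sound rounds.* We claim that each satisfies

$$
\frac{\log N_S(m_S)}{\lambda}\le250+\frac{8h'}k. \tag{4}
$$

Suppose first that $6\lambda>k$. By (1) and (3), every set counted by $N_S(m_S)$ has at most $|F|+m_S\le k+k/r$ cut edges. Thus $\log N_S(m_S)\le h'\le6\lambda h'/k$.

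Suppose instead that $6\lambda\le k$. Then no pair with $b\ge b_*$ passed the test in Step 2, so $p(v,b_*)\le1/2$ for all $v\notin S$. This follows from soundness if $b_*$ was in the tested range, and from $p(v,b_*)\le|E|2^{-b_*}$ otherwise. Since $3m_S\le6\lambda$, Lemma 3 gives $\log N_S(m_S)\le2\lambda(76+b_*)$. This proves (4).

In every state, $N_S(m_S)\le(|E|+1)^{2\lambda}$. So the least power of two that satisfies the hypothesis of Lemma 2 is among the tested levels, and in a sound round it passes the test in Step 3. By (4), the level chosen in a round of the third kind satisfies

$$
\tau(L)\le\tfrac14,\qquad L\le L_*:=2880\,(252+8h'/k).
$$

For each level $L$, define the potential

$$
\Phi_L(S)=|F|+\mathbb E\min_{A\text{ compatible with }S}w(\delta(A)), \tag{5}
$$

with $w$ distributed as in (2). It is nonnegative and never decreases as samples are added. It is at most $k+(r+1)Lk\le(r+2)Lk$, because $B$ is always compatible.

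By Lemma 1, a sound round at level $L$ increases $\Phi_L$ by at least $1/128$ in expectation, conditionally on everything before Step 4. The expected number of sound rounds at level $L$ is therefore at most $128(r+2)Lk$. Summing over powers of two up to $L_*$, the expected number of samples is at most

$$
3\big(1+8k+256(r+2)L_*k\big)=O\big(r(k+h')\big).\qquad∎
$$

**Lemma 1:** Suppose that $\lambda\ge1$ and $\tau(L)\le1/4$. For every $g$ that agrees with $S$, sampling both ends of the pursuit edge at level $L$ increases $\Phi_L$ by at least $1/128$ in expectation.

*Proof:* Fix edge-disjoint paths $P_1,\dots,P_\lambda$ from $S_1$ to $S_0$ in $G-F$. Call a path *clean* for $w$ if it has exactly one edge in $\delta(A^-)$ and none in $\delta(A^-)\triangle\delta(A^+)$. The sets $A^-$ and $A^+$ agree along a clean path. Hence every minimizer contains exactly those vertices of the path that precede its cut edge.

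The cut $\delta(A^-)$ meets each path an odd number of times. By (3), it meets at most $\lambda/2$ paths more than once. Writing $\alpha_i=\mathbb P(P_i\text{ is clean})$, we obtain

$$
\sum_i\alpha_i\ge\lambda/2-\tau(L)\lambda\ge\lambda/4. \tag{6}
$$

Let $a_{ij}$ be the probability that $P_i$ is clean and is cut at its $j$th edge. By (3), PCuP selects that edge with probability at least $a_{ij}/(2\lambda)$. Suppose it does, and write the edge as $uv$, with $u$ before $v$. At least one of the following cases applies.

- If $g(u)=1$ and $g(v)=0$, then $|F|$ increases by at least one.
- If $g(u)=0$, consider any weight vector in the expectation (5) for which $P_i$ is clean and is cut at position $j$ or later. All its minimizers contain $u$, so they all become incompatible. The weights are integers, so the minimum rises by at least one. Thus $\Phi_L$ increases by at least $\sum_{l\ge j}a_{il}$.
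- If $g(v)=1$, the same argument gives an increase of at least $\sum_{l\le j}a_{il}$.

The expected increase is therefore at least

$$
\frac1{2\lambda}\sum_i\sum_ja_{ij}\min\Big\{\sum_{l\le j}a_{il},\ \sum_{l\ge j}a_{il}\Big\}.
$$

Partition $[0,\alpha_i]$ into consecutive intervals of lengths $a_{ij}$. This shows that the sum over $j$ is at least $\int_0^{\alpha_i}\min\{t,\alpha_i-t\}\,dt=\alpha_i^2/4$. By (6) and the Cauchy–Schwarz inequality, $\sum_i\alpha_i^2\ge\lambda/16$. The claim follows. ∎

**Lemma 2:** If $\lambda\ge1$ and $L\ge1440\big(2+\lambda^{-1}\log N_S(m_S)\big)$, then $\tau(L)\le1/8$.

*Proof:* Write $m=m_S$ and $N=N_S(m)$. Every edge of $\delta(A^-)\triangle\delta(A^+)$ lies outside $F$ and is cut by some minimizers but not all. We count these edges according to whether their weight exceeds the least possible value $rL$.

Fix $e\notin F$ and condition on all other weights. Let $\theta\in\mathbb Z\cup\{\pm\infty\}$ be the least weight of a compatible cut avoiding $e$, minus the least weight of one containing $e$, where the latter omits $w_e$. Then $e$ is cut by some but not all minimizers exactly when $w_e=\theta$. It is cut by all of them when $w_e<\theta$. For $rL<\theta\le(r+1)L$, (2) gives $\mathbb P(w_e=\theta)=\mathbb P(w_e<\theta)/63$. Summing over $e$ and using (3), the expected number of edges of $\delta(A^-)\triangle\delta(A^+)$ with weight above $rL$ is at most $m/63\le\lambda/16$.

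An edge has weight $rL$ with probability $p_0=(63/64)^L\le2^{-L/45}$. Let $z(A)$ be the number of such edges in $d(A)$. Each of the $N$ sets counted by $N_S(m)$ satisfies

$$
\mathbb E\,p_0^{-z(A)}=(2-p_0)^{|d(A)|}\le2^m.
$$

Let $z^*$ be the maximum of $z(A)$ over these sets. Jensen's inequality gives $p_0^{-\mathbb Ez^*}\le N2^m$, and hence

$$
\mathbb Ez^*\le\frac{45(\log N+2\lambda)}{L}\le\frac\lambda{32}.
$$

Both $A^-$ and $A^+$ are among the $N$ sets. Edges of weight $rL$ thus contribute at most $\lambda/16$ in expectation. Adding the two contributions proves the lemma. ∎

**Lemma 3:** Let $S$ be a partial labeling, $m\ge1$ an integer, and $0<q\le1/2$. Suppose that in $q$-percolation every $v\notin S$ is $3m$-detached from $S$ with probability at most $1/2$. Then $N_S(m)\le(2^{76}/q)^m$.

*Proof:* To each set counted by $N_S(m)$ we assign an event of probability at least $(2^{-76}q)^m$. We then show that these events are disjoint.

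Fix such a set $A$. Let $H=G-\delta(A)$, and let $T$ be the set of endpoints of $d(A)$, so that $|T|\le2m$. Write $x\Rightarrow W$ if $x$ remains connected to the vertex set $W$ in $H$ after the removal of any $m$ or fewer closed edges. This event depends only on the edges of $H$ and is preserved by opening edges.

*A chain of vertices.* We construct deterministic sets $S=W_0\subset W_1\subset\cdots\subset W_\ell$. Suppose that some vertex $x$ has $\mathbb P(x\Rightarrow W_i)<1/4$. Every component of $H$ meets $S$, so we can choose such a vertex $x_{i+1}$ with a neighbor $y$ in $H$ for which $\mathbb P(y\Rightarrow W_i)\ge1/4$. If $y\Rightarrow W_i$ and the edge between them is open, then $x_{i+1}\Rightarrow W_i$. By Harris's inequality,

$$
1/8\le\mathbb P(x_{i+1}\Rightarrow W_i)<1/4. \tag{7}
$$

Set $W_{i+1}=W_i\cup\{x_{i+1}\}$. The construction stops when $\mathbb P(y\Rightarrow W_\ell)\ge1/4$ for all $y$.

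*The chain is short.* Give closed edges capacity $1$ and open edges infinite capacity. Let $\delta_H$ denote cuts in $H$, and define

$$
\varphi(Y)=\operatorname{cap}(\delta_H(Y))+3m|Y\cap T|,\qquad f(W)=\min_{Y\supseteq W}\varphi(Y).
$$

The function $f$ is nondecreasing. Taking $Y=V$ shows that $0\le f\le6m^2$.

Consider the event that $x=x_{i+1}$ is not $3m$-detached from $S$ and that $x\Rightarrow W_i$ fails. By the hypothesis and (7), it has probability at least $1/4$. We claim that on this event

$$
f(W_{i+1})\ge f(W_i)+m. \tag{8}
$$

Since $x\Rightarrow W_i$ fails, there is a set $I\ni x$ that misses $W_i$ and has $\operatorname{cap}(\delta_H(I))\le m$. Let $Y$ attain $f(W_{i+1})$. The set $Y\cap I$ contains $x$ and misses $S$.

If $Y\cap I$ meets $T$, then $\varphi(Y\cap I)\ge3m$. Otherwise $\delta_H(Y\cap I)=\delta(Y\cap I)$, because all endpoints of $\delta(A)$ lie in $T\cup S$. This cut separates $x$ from $S$ in $G$. As $x$ is not $3m$-detached, we again have $\varphi(Y\cap I)\ge3m$.

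Every edge of $H$ between $Y\cap I$ and $Y\setminus I$ belongs to $\delta_H(I)$. Therefore

$$
\varphi(Y\cap I)+\varphi(Y\setminus I)\le\varphi(Y)+2m.
$$

Since $W_i\subseteq Y\setminus I$, we get $f(W_i)\le\varphi(Y\setminus I)\le\varphi(Y)-m$, which is (8). Taking expectations and summing over $i$ gives $\ell m/4\le6m^2$. Thus $\ell\le24m$.

*The events.* By Harris's inequality, with probability at least $8^{-24m}4^{-2m}=2^{-76m}$ we have $x_{i+1}\Rightarrow W_i$ for every $i<\ell$ and $y\Rightarrow W_\ell$ for every $y\in T$. Suppose this happens, and remove any $m$ or fewer closed edges from $H$. By induction, every $x_i$ remains connected to $S$, and hence so does every $y\in T$.

Let $\mathcal E_A$ be the event that $y\Rightarrow S$ for all $y\in T$ and that all edges of $d(A)$ are closed. The two requirements involve disjoint sets of edges, so $\mathbb P(\mathcal E_A)\ge2^{-76m}q^m$.

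*Disjointness.* Suppose that $\mathcal E_A$ and $\mathcal E_{A'}$ both occur. Take $uv\in d(A)$ with $u\in A$. The set $d(A')$ consists of at most $m$ closed edges. So $u$ is joined to $S$ by a path avoiding $\delta(A)\cup d(A')$, which equals $\delta(A)\cup\delta(A')$. This path stays in $A$, so it ends in $S_1$, and hence $u\in A'$. Likewise $v\notin A'$. Thus $d(A)\subseteq d(A')$. By symmetry the two cuts are equal, and $A=A'$. ∎

**Lemma 4:** Let $k\ge1$ be an integer, let $b>0$, and let $v_0,\dots,v_{8k}$ be distinct vertices. Suppose that in $2^{-b}$-percolation each $v_j$ with $j\ge1$ is $k$-detached from $\{v_0,\dots,v_{j-1}\}$ with probability at least $1/4$. Then $b\le48+4h(k)/k$.

*Proof:* Put $R=\{v_0,\dots,v_{8k}\}$. Call a set $A$ *eligible* if $k/4\le|\delta(A)|\le k$ and every component of $G-\delta(A)$ meets $R$. An eligible set is anchored for the partial labeling $(R\cap A,R\setminus A)$. So there are at most $2^{8k+1+h(k)}$ eligible sets.

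The number of detached $v_j$ has mean at least $2k$ and is at most $8k$. It is therefore at least $k$ with probability at least $1/7$. We show that in this case some eligible set has all its cut edges closed.

Let $R'$ consist of $v_0$ and the detached vertices, so that $|R'|\ge k+1$. Any two vertices of $R'$ are separated by a closed bond with at most $k$ edges. If one of these bonds has at least $k/2$ edges, either of its sides is eligible.

Otherwise, start with the partition $\{V\}$. Whenever a part contains two vertices of $R'$, take a closed bond with fewer than $k/2$ edges that separates them. Choose a minimal subset of it that separates them within the part. This splits the part into two connected parts, each meeting $R'$. The split adds at least one and fewer than $k/2$ edges between parts, all of them closed.

At least $k$ splits are possible. Stop when the number of edges between parts first reaches at least $k/2$. It is then less than $k$. A uniformly random two-coloring of the parts cuts half of these edges on average. Some coloring cuts at least half, and its color classes are eligible.

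A union bound now gives $1/7\le2^{8k+1+h(k)}\,2^{-bk/4}$. Hence $bk/4\le12k+h(k)$. ∎

This completes the proof of Theorem 2. We now return to the two-component setting of [1] and identify the best constant in a guarantee that is linear in $|C|$. Define three quantities.

- $\rho(G)$ is the least $\rho$ for which some error-free algorithm takes at most $\rho|C|$ samples in expectation whenever $C$ is a bond and one seed is given on each side.
- $\kappa(G)\ge1$ is the least $\kappa$ such that, for every $j$, any two vertices are separated by at most $\kappa^j$ bonds with $j$ edges.
- $q(G)$ is the largest $q\le1/2$ such that, in $q$-percolation, each pair of vertices is joined by an open path with probability at least $1/2$.

**Theorem 3:** For every connected graph,

$$
1+\rho(G)\ \asymp\ 1+\log\kappa(G)\ \asymp\ \log\frac1{q(G)},
$$

where $\asymp$ denotes equality up to universal constant factors. Moreover, under Assumption 1 and with any number of components, PCuP with $r=1$ recovers $B$ using $O\big((1+\rho(G))|C|\big)$ samples in expectation.

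*Proof:* Write $\kappa=\kappa(G)$. Applying the coding argument of Theorem 1 to a pair of vertices and a size that attain $\kappa$ gives $\rho(G)\ge\log\kappa$. We next show that

$$
h(k)\le k\log(2\kappa). \tag{9}
$$

Let $A$ be $X$-anchored with $|\delta(A)|\le k$, and partition $\delta(A)$ into bonds. We list these bonds as follows. Take the first pair in $X_1\times X_0$, in a fixed order, that is still connected after the bonds listed so far are removed. A path joining this pair meets $\delta(A)$ an odd number of times. It therefore meets some bond of the partition an odd number of times. That bond separates the pair, so it has not been listed, and we append it.

When no connected pair remains, all of $\delta(A)$ has been listed. Indeed, since $A$ is anchored, an unlisted cut edge would connect two opposite seeds.

There are fewer than $2^k$ possible sequences of bond sizes. At each step the pair is determined by the earlier bonds, so a bond of size $j$ has at most $\kappa^j$ possibilities. This proves (9).

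By (9) and Theorem 2, PCuP takes $O\big((1+\log\kappa)|C|\big)$ samples in expectation. Together with $\rho(G)\ge\log\kappa$, this proves the first equivalence and the claim about PCuP.

If two vertices are not joined by an open path, a closed bond separates them. At $q=1/(3\kappa)$, this has probability at most $\sum_{j\ge1}3^{-j}=1/2$. Hence $q(G)\ge1/(3\kappa)$. Conversely, at $q=q(G)$ the hypothesis of Lemma 3 holds for every pair of seeds and every $m$. Hence $\kappa\le2^{76}/q(G)$. Since $\log(1/q(G))\ge1$, the second equivalence follows. ∎

## IV. Examples

We illustrate the results analytically and report no simulations.

*Grids with added edges.* In a square grid, a bond with $j$ edges that separates $s$ from $t$ is a dual circuit or arc passing within distance $O(j)$ of $s$ or $t$. There are $O(j^23^j)$ of these. So $q(G)$ is bounded below independently of the grid size, and PCuP takes $O(|C|)$ samples, the same order as CuP.

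Adding edges cannot decrease $q(G)$. The bound $O(|C|)$ therefore holds on every graph that contains a square grid as a spanning subgraph, however far apart the added edges place different parts of the cut.

*Comparison with $S^2$.* For $D\ge2$, take two copies of the grid on $\{0,\dots,D^2\}^2$. For $j=0,\dots,D$, join the two copies of $(jD,0)$ by an edge, which we call crossing $j$. The graph is planar, has maximum degree four, and has $n=\Theta(D^4)$ vertices. Let $B$ be the first copy, so that $|C|=D+1$. Let the seeds be the ends of crossing $0$.

By the count above, for small $q$ each vertex is joined to the corner $(0,0)$ of its own copy with probability $1-O(q)$. Crossing $0$ is open with probability $1-q$. So $q(G)$ is bounded below, and PCuP takes $O(|C|)$ samples in expectation.

The $S^2$ algorithm removes known cut edges and samples the midpoint of a shortest path between opposite labels. Suppose that crossing $j-1$ has just been found and that all labeled vertices lie in the bottom rows, with first coordinate at most $(j-1)D$. The unique shortest such path then follows the bottom rows through crossing $j$ and has $2D+1$ edges. Each sample replaces a path of length $\ell$ by a subpath of length at least $\lfloor\ell/2\rfloor$.

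Finding crossing $j$ thus takes at least $\log D$ samples and restores the supposition. In total, $S^2$ takes at least $D\log D=\Omega(|C|\log n)$ samples.

## V. Conclusion

We have given a polynomial-time algorithm for recovering a cut from noiseless labels and a seed in each region. On every bounded-degree graph, its expected number of samples is within a constant factor of the minimax value for that graph, up to an arbitrarily small fixed slack in the cut size. On every connected graph, the best number of samples per cut edge is determined, up to constants, by the edge failure rate that the graph can tolerate.

Several questions remain. The constants in our analysis are large, and we do not know whether the slack in Theorem 2 can be removed. The guarantee is minimax over seeds and labelings of a given cut size, so a particular instance may be easier than the bound suggests. Finally, PCuP does not control the distance between successive samples. On general graphs this distance cannot be bounded in terms of $|C|$ alone, since the two cut edges of a cycle may be arbitrarily far apart. It would be valuable to identify the graphs on which a mobile sensor can be near-optimal in samples and travel at once.
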